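\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\begin{document}
\mainmatter
\title{How Many Distances Does Max-Sum Diversification Need in a Semi-metric Space?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Max-Sum Diversification with Few Distances}
\institute{}
\maketitle

\begin{abstract}
Max-sum diversification selects $p$ out of $n$ items so as to maximize a monotone submodular function plus the sum of their pairwise distances. When the triangle inequality holds up to a factor $\alpha$, the greedy algorithm is a $2\alpha$-approximation and evaluates about $np$ distances. We ask how many distances a deterministic algorithm must evaluate to reach a given ratio. Up to constant factors, the answer is $n^2$ for ratios below $2\alpha$, then $np$ up to $4\alpha^2$, then $n+\min\{p^2,n\sqrt p\}$ up to $2\alpha^3+3\alpha^2$, and then $n+\min\{p^2,n\log(n/p)\}$ up to $4\alpha^3+2\alpha^2$. For metrics these four numbers are $2$, $4$, $5$ and $6$. Under an arbitrary matroid constraint of rank $p$, we obtain the ratio $4\alpha^2+\varepsilon$ from $O(n+p^2)$ distances.
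\end{abstract}

\section*{Introduction}
A search engine that wants to return varied results has to compare candidates with each other, and a single comparison can be costly. In shape retrieval, for example, each distance is the outcome of an elastic matching of two contours. Such distances may satisfy only the relaxed triangle inequality $d(u,v)\le\alpha(d(u,w)+d(w,v))$ for some $\alpha\ge1$ \cite{fagin}. They are called semi-metrics.

Borodin et al.~\cite{borodin} measure a set of results by a monotone submodular function plus the sum of its pairwise distances, and give a $2$-approximation for metrics. Abbasi Zadeh and Ghadiri \cite{zadeh} show that on semi-metrics the same greedy algorithm has ratio $2\alpha$, and that local search has ratio $2\alpha^2$ under a matroid constraint. For the distance term alone, Sydow \cite{sydow} also obtains $2\alpha$. Ghadiri, Santiago and Shepherd \cite{gss} obtain $O(\alpha^{3/2})$ for this term over matroids, and prove under standard assumptions that $2\alpha$ cannot be beaten in polynomial time.

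To choose $p$ of $n$ items, the greedy algorithm evaluates about $np$ distances. A deterministic algorithm that evaluates fewer has to infer the others from the triangle inequality, and in a semi-metric each inference costs a factor $\alpha$. This suggests the following question.
\begin{quote}
How does the dependence of the approximation ratio on $\alpha$ change as a deterministic algorithm is allowed to see fewer distances?
\end{quote}
We show that it changes in jumps, from linear to quadratic to cubic, and we locate these jumps. Let $Q_\rho(n,p)$ be the least number of distance queries with which a deterministic algorithm can guarantee the ratio $\rho$. All other computation is free.

\begin{theorem}\label{main}
Fix $\alpha\ge1$ and $\rho$. For all sufficiently large $p$ and all $n\ge3p$,
\[
Q_\rho(n,p)=
\begin{cases}
\Theta(n^2) & \text{if } 1\le\rho<2\alpha,\\
\Theta(np) & \text{if } 2\alpha\le\rho<4\alpha^2,\\
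\Theta(n+\min\{p^2,n\sqrt p\}) & \text{if } 4\alpha^2<\rho<2\alpha^3+3\alpha^2,\\
\Theta(n+\min\{p^2,n\log\frac np\}) & \text{if } 2\alpha^3+3\alpha^2<\rho<4\alpha^3+2\alpha^2,
\end{cases}
\]
where the constants depend only on $\alpha$ and $\rho$.
\end{theorem}

Thus the greedy algorithm uses an optimal number of distances, and saving more than a constant factor squares its ratio. The four constants have a common origin. With $K=2\alpha$, they are the bounds that the relaxed triangle inequality gives for the ends of paths with edge lengths $(1,1)$, $(K,K)$, $(K,1,K)$ and $(K,K,K)$.

To our knowledge, even for metrics, neither a deterministic constant-factor algorithm with $o(np)$ queries nor a lower bound beyond the ratio $2$ was known. The fast algorithms of Zadicario and Milo \cite{zadicario} are randomized, and they count an evaluation of the objective on a whole set as one operation. Random sampling can estimate sums of distances from few queries \cite{chechik}, and our lower bounds do not apply to randomized algorithms.

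The closest result of the same kind is due to Chang \cite{chang}: the best deterministic ratio for the metric $1$-median with $O(n^{1+\varepsilon})$ queries is $2\lceil1/\varepsilon\rceil$. Diversification behaves differently, since a nearly linear number of queries already gives the ratio $5+\varepsilon$. From Chang, and from the $k$-median bound of Costa and Farokhnejad \cite{costa}, we take the idea of an adversary that changes its answers once a point has been queried often. Our first algorithm builds on the greedy matching method of Hassin, Rubinstein and Tamir \cite{hassin}, and our third on the local search of \cite{borodin,zadeh}.

\section*{Problem 1. Max-Sum Diversification with Few Distances}
We are given a set $U$ of $n$ points, a non-negative monotone submodular function $f$ on its subsets, and numbers $\lambda\ge0$, $\alpha\ge1$ and $2\le p\le n/3$. The function $d$ is symmetric, non-negative, zero on the diagonal, and satisfies the $\alpha$-relaxed triangle inequality. It is hidden, and a \emph{query} reveals one value $d(u,v)$. We look for a set $S\subseteq U$ that
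\[
\text{maximizes }\ \phi(S)=f(S)+\lambda d(S)\qquad\text{subject to }\ |S|=p,
\]
where $d(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$. We give a $4\alpha^2$-approximation with $O(n\sqrt p)$ queries, and a $(2\alpha^3+3\alpha^2+\varepsilon)$-approximation with $O(n\log(n/p))$ queries.

Throughout, $O$ is an optimal solution and $f_u(S)=f(S+u)-f(S)$. We write $d(u,X)=\sum_{x\in X}d(u,x)$ and $d(Y,X)=\sum_{y\in Y}d(y,X)$, without assuming disjointness. Monotonicity and submodularity give
\begin{equation}\label{sub}
f(O)\le f(S)+\sum_{u\in O\setminus S}f_u(S).
\end{equation}

For the first algorithm, split $U$ into $s=\lceil\sqrt p\,\rceil$ blocks of size at most $\lceil n/s\rceil$. A \emph{region} is the union of two blocks. There are $\binom s2\le p$ regions, and any two points lie in a common region. Each region has an \emph{anchor}, a point outside the current solution whose distances to the whole region have been queried. An anchor need not lie in its region. Different regions have different anchors, which is possible because $n\ge3p$.

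\begin{algorithm}
\caption{Anchored greedy algorithm}\label{alg1}
\begin{algorithmic}[1]
\STATE $S=\emptyset$; give every region an anchor
\WHILE{$r=p-|S|$ is at least $2$}
\STATE among anchors $w$ and points $u\notin S+w$ in the region of $w$, maximize the score
\[\tfrac23\big(f(S+w+u)-f(S)\big)+\lambda\big(1+\tfrac{r-2}{\alpha}\big)d(w,u)\]
\STATE $S=S+w+u$; replace the anchors that have entered $S$
\ENDWHILE
\STATE if $|S|<p$, add a point $u\notin S$ maximizing the score $\frac23f_u(S)$
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{score}
In each iteration of the loop, and for all distinct $u,v\notin S$, the chosen score is at least
\[
\tfrac13\big(f_u(S)+f_v(S)\big)+\lambda\,\frac{2r-3}{4\alpha^2}\,d(u,v).
\]
\end{lemma}
\begin{proof}
Let $w$ be the anchor of a region containing $u$ and $v$. If $w\in\{u,v\}$, consider the score of the pair $u,v$ itself. Otherwise consider the average of the scores of $(w,u)$ and $(w,v)$, and use $d(w,u)+d(w,v)\ge d(u,v)/\alpha$. In both cases we get at least
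\[
\tfrac13\big(f_u(S)+f_v(S)\big)+\lambda\big(1+\tfrac{r-2}{\alpha}\big)\frac{d(u,v)}{2\alpha}.
\]
Finally, $2\alpha(1+\frac{r-2}{\alpha})\ge2r-3$. \qed
\end{proof}

\begin{theorem}\label{thm1}
Algorithm~\ref{alg1} makes $O(n\sqrt p)$ queries and returns a set $S$ with $\phi(S)\ge\frac13f(O)+\frac{\lambda}{4\alpha^2}d(O)\ge\frac1{4\alpha^2}\phi(O)$.
\end{theorem}
\begin{proof}
At most $2p$ anchors are ever appointed, and each costs at most $2\lceil n/s\rceil$ queries.

When a pair $w,u$ is chosen, each of the $r-2$ points $x$ added later satisfies $d(x,w)+d(x,u)\ge d(w,u)/\alpha$. Hence the scores sum to at most $\frac23f(S)+\lambda d(S)$.

Give each $o\in O$ the weight $f_o(S)$, where $S$ is the final set. We maintain a set $O'\subseteq O$ of $r$ unchosen points, starting with $O'=O$. When $w,u$ are chosen, delete from $O'$ two points of smallest weight. Since $w$ and $u$ have weight zero, we can include among these two whichever of $w,u$ lie in $O'$.

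This deletion destroys $2r-3$ pairs. Apply Lemma~\ref{score} to the farthest pair of $O'$ before the deletion. By submodularity, the two marginal values in the lemma add up to at least the deleted weight. So the score is at least one third of the deleted weight, plus $\lambda/(4\alpha^2)$ times the decrease of $d(O')$. If $p$ is odd, the last score is at least one third of the weight of the last point of $O'$. Summing and using \eqref{sub},
\[
\tfrac23f(S)+\lambda d(S)\ge\tfrac13\big(f(O)-f(S)\big)+\frac{\lambda}{4\alpha^2}d(O),
\]
which is the claim. \qed
\end{proof}

With fewer queries, most pairs of points have no common anchor. The second algorithm instead connects two points by a path of three edges whose middle edge lies inside the solution. It does not need to query the middle edges: if they are long on average, then the solution is good. This requires the middle edges to be spread evenly over the solution, which we arrange with a concentrator graph.

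Fix an integer $m\ge4$ and assume $p\ge m^2$. Let $b=\lfloor p/m\rfloor$ and $b'=\lfloor(1-\frac1m)b\rfloor$, so that $b'\ge(1-\frac3m)\frac pm$. The next lemma is the usual probabilistic construction, which goes back to Pinsker \cite{pinsker}.

\begin{lemma}\label{conc}
There is a bipartite graph $\Gamma$ between $U$ and $\{1,\dots,b\}$ in which every point of $U$ has degree at most $\Delta=2+\lceil m(4+\ln\frac nb)\rceil$, and every set of at most $b'$ points of $U$ is covered by a matching.
\end{lemma}
\begin{proof}
Let every point choose $\Delta$ neighbors uniformly and independently. The probability that, for some $x\le b'$, some $x$ points have fewer than $x$ neighbors is at most
\[
\sum_{x=1}^{b'}\binom nx\binom bx\Big(\frac xb\Big)^{\Delta x}
\le\sum_{x=1}^{b'}\Big(e^2\,\frac nb\Big(\frac xb\Big)^{\Delta-2}\Big)^x
\le\sum_{x\ge1}e^{-2x}<1.
\]
Hall's theorem completes the proof. \qed
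\end{proof}

The graph $\Gamma$ depends only on $n$, $p$ and $m$, so it can be found without queries. Given $\Gamma$, the following algorithm runs in polynomial time. Put
\[
\beta=\alpha+\alpha^2,\qquad\lambda'=\lambda\beta p/2.
\]

\begin{algorithm}
\caption{Layered greedy algorithm}\label{alg2}
\begin{algorithmic}[1]
\STATE let $B_1$ be any $b$ points; $S=B_1$
\FOR{$j=1,\dots,m-1$}
\STATE identify $\{1,\dots,b\}$ with $B_j$; query all edges of $\Gamma$ between $U\setminus S$ and $B_j$
\FOR{$i=1,\dots,b$}
\STATE call such an edge $uh$ \emph{available} if $u\notin S$ and $h\in B_j$ is unmarked
\STATE choose an available edge maximizing the score $f_u(S)+\lambda'd(u,h)$, and mark $h$; if there is none, choose any $u\notin S$, with score $0$
\STATE add $u$ to $S$ and to $B_{j+1}$
\ENDFOR
\ENDFOR
\STATE add arbitrary points to $S$ until $|S|=p$
\RETURN $S$
\end{algorithmic}
\end{algorithm}

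Let $S$ be the final set and let $G_j$ be the sum of the scores in round $j$.

\begin{lemma}\label{round}
Every matching $N$ of round-$j$ edges between $U\setminus S$ and $B_j$ satisfies
\[
\sum_{ch\in N}\big(f_c(S)+\lambda'd(c,h)\big)\le G_j.
\]
\end{lemma}
\begin{proof}
If $ch\in N$ and $h$ gets marked, assign $ch$ to the step that marks $h$. Assign the other edges of $N$ to distinct remaining steps of the round, which is possible because $|N|\le b$. Each edge is available at its step, and by submodularity its score there is at least $f_c(S)+\lambda'd(c,h)$. All scores are non-negative, so the lemma follows. \qed
\end{proof}

\begin{theorem}\label{thm2}
For fixed $\alpha$ and $\varepsilon>0$, the ratio $2\alpha^3+3\alpha^2+\varepsilon$ is achieved deterministically with $O(n\log(n/p))$ queries.
\end{theorem}
\begin{proof}
Let $m$ be a large constant. If $p<m^2$, the greedy algorithm has ratio $2\alpha$ \cite[Theorem 1]{zadeh} and makes $O(n)$ queries. Otherwise run Algorithm~\ref{alg2}, which makes at most $mn\Delta=O(n\log(n/p))$ queries.

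Let $A=O\cap S$ and $C=O\setminus S$, and let $W$ be the total length of the chosen edges. Split $C$ into $k=\lceil|C|/b'\rceil$ groups of size at most $b'$. The lower bound on $b'$ gives
\begin{equation}\label{mu}
\mu:=\frac{k}{m-1}\le\frac{|C|}{p}+\eta,\qquad\text{where }0<\eta=O(1/m).
\end{equation}
For each $j<m$, match every group into $B_j$ by Lemma~\ref{conc}, and let $h_j(c)$ be the partner of $c$. Independently for each $c\in C$, let $h(c)=h_j(c)$ for a uniformly random $j\in\{1,\dots,m-1\}$. A point $x\in S$ lies in at most one layer and is used at most once by each group. Therefore
\begin{equation}\label{load}
\sum_{c\in C}\Pr[h(c)=x]\le\mu.
\end{equation}
Let $R=\sum_{c\in C}\mathbb E\,d(c,h(c))$. Sum Lemma~\ref{round} over all groups and rounds, and divide by $m-1$. Since $\sum_jG_j\le f(S)+\lambda'W$, we get
\begin{equation}\label{gain}
\sum_{c\in C}f_c(S)+\lambda'R\le\mu\big(f(S)+\lambda'W\big).
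\end{equation}

Next we bound $d(O)$. For distinct $c,c'\in C$, apply the relaxed triangle inequality twice along the path $c,h(c),h(c'),c'$, and average over its two directions:
\[
d(c,c')\le\tfrac\beta2\big(d(c,h(c))+d(c',h(c'))\big)+\alpha^2d(h(c),h(c')).
\]
For $a\in A$ and $c\in C$, use the path $c,h(c),a$. Taking expectations and using independence and \eqref{load},
\begin{align*}
d(C)&\le\tfrac\beta2|C|R+\alpha^2\mu^2d(S),\\
d(A,C)&\le\alpha|A|R+\alpha\mu\,d(A,S).
\end{align*}
We also have $d(A)\le\frac12d(A,S)$ and $\alpha\le\beta/2$, so
\[
d(O)\le\tfrac{\beta p}{2}R+\big(\tfrac12+\alpha\mu\big)d(A,S)+\alpha^2\mu^2d(S).
\]
Together with \eqref{sub} and \eqref{gain}, this gives
\begin{equation}\label{total}
\phi(O)\le(1+\mu)f(S)+\lambda\Big[\tfrac{\beta p}{2}\mu W+\big(\tfrac12+\alpha\mu\big)d(A,S)+\alpha^2\mu^2d(S)\Big].
\end{equation}

It remains to bound $W$. Each point of $S$ lies on at most two chosen edges. Routing every chosen edge through a point $z$ therefore gives $W\le2\alpha\,d(z,S)$. Summing this over $z\in S\setminus A$, and separately over $z\in S$, gives $|C|W\le2\alpha\,d(S\setminus A,S)$ and $pW\le4\alpha\,d(S)$. By \eqref{mu},
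\[
\tfrac{\beta p}{2}\mu W\le\alpha\beta\,d(S\setminus A,S)+2\eta\alpha\beta\,d(S).
\]
Moreover $\mu\le1+\eta$, $\frac12+\alpha\mu\le(1+\eta)\alpha\beta$, and $d(S\setminus A,S)+d(A,S)=2d(S)$. So the bracket in \eqref{total} is at most $(1+\eta)^2(2\alpha\beta+\alpha^2)d(S)$. As $2\alpha\beta+\alpha^2=2\alpha^3+3\alpha^2\ge2$, we conclude that
\[
\phi(O)\le(1+\eta)^2(2\alpha^3+3\alpha^2)\,\phi(S).
\]
Taking $m$ large enough proves the theorem. \qed
\end{proof}

\section*{Problem 2. Few Distances under a Matroid Constraint}
Now $S$ must be independent in a given matroid on $U$ of rank $p\ge2$. Since $\phi$ is monotone, we may take $O$ to be a basis. We approach the ratio $4\alpha^2$ with $O(n+p^2)$ queries.

The algorithm is a local search that knows all distances inside $S$, but judges a point outside $S$ only by its distance to one central point $w$. This center is replaced a constant number of times. Fix $0<\varepsilon\le\frac12$ and let $q=(1-\varepsilon)(p-1)$.

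\begin{algorithm}
\caption{Centered local search algorithm}\label{alg3}
\begin{algorithmic}[1]
\STATE let $S$ be any basis; query all pairs in $S$
\FOR{$\lceil\frac1{2\varepsilon}\ln\frac1\varepsilon\rceil$ phases}
\STATE $S_0=S$; choose $w\in S_0$ minimizing $d(w,S_0)$
\STATE for all $u\in U$, query $d(w,u)$ and set $\ell(u)=\frac q\alpha d(w,u)-d(w,S_0)$
\FOR{$1+\lfloor\varepsilon(p-1)\rfloor$ steps}
\STATE for $v\in S$ and $u\notin S$ such that $S-v+u$ is a basis, let
\[\gamma(v,u)=f(S-v+u)-f(S)+\lambda\big(\ell(u)-d(v,S)\big)\]
\STATE if some $\gamma(v,u)$ is positive, perform the swap with the largest value and query the new pairs in $S$
\ENDFOR
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm3}
Algorithm~\ref{alg3} makes $O((n/\varepsilon+p^2)\log\frac1\varepsilon)$ queries and returns a basis $S$ with $\phi(S)\ge\frac{(1-\varepsilon)^2}{4\alpha^2}\phi(O)$.
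\end{theorem}

We use Brualdi's exchange lemma \cite{brualdi}: for bases $S$ and $O$, one can write $S\setminus O=\{b_1,\dots,b_t\}$ and $O\setminus S=\{c_1,\dots,c_t\}$ so that every $S-b_i+c_i$ is a basis. As in \cite{borodin},
\begin{equation}\label{fswap}
\sum_{i=1}^t\big(f(S-b_i+c_i)-f(S)\big)\ge f(O)-2f(S).
\end{equation}
Indeed, the $i$th term is at least $f_{c_i}(S)-f_{b_i}(S-b_i)$. The first parts sum to at least $f(O)-f(S)$, and the subtracted parts sum to at most $f(S)$. We also need two properties of $\ell$.

\begin{lemma}\label{under}
At the start of every step, $\ell(u)\le d(u,S-v)\le d(u,S)$ for all $u\in U$ and $v\in S$.
\end{lemma}
\begin{proof}
At most $\varepsilon(p-1)$ swaps have occurred in the current phase, so $S-v$ contains at least $q$ points $x$ of $S_0$. Sum the inequality $d(u,x)\ge d(w,u)/\alpha-d(w,x)$ over these points. \qed
\end{proof}

\begin{lemma}\label{over}
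In every phase, $\sum_{o\in O}\ell(o)\ge\frac{1-\varepsilon}{\alpha^2}d(O)-2d(S_0)$.
\end{lemma}
\begin{proof}
Routing all pairs of $O$ through $w$ gives $d(O)\le\alpha(p-1)d(w,O)$, as in \cite[Lemma 1]{zadeh}. The choice of $w$ gives $p\,d(w,S_0)\le2d(S_0)$. \qed
\end{proof}

We can now prove Theorem~\ref{thm3}.
\begin{proof}
The start costs $\binom p2$ queries, each center costs at most $n$, and each step costs at most $p$. This gives the query bound.

By Lemma~\ref{under}, a swap increases $\phi$ by at least $\gamma(v,u)$. So $\phi(S)$ never decreases, and $\lambda d(S_0)\le\phi(S)$. The same lemma gives $\ell(x)-d(x,S)\le0$ for $x\in S\cap O$. With \eqref{fswap} and Lemma~\ref{over} we obtain
\begin{align*}
\sum_{i=1}^t\gamma(b_i,c_i)
&\ge f(O)-2f(S)+\lambda\Big(\sum_{o\in O}\ell(o)-2d(S)\Big)\\
&\ge\frac{1-\varepsilon}{\alpha^2}\phi(O)-4\phi(S)=4\big(\tau-\phi(S)\big),
\end{align*}
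where $\tau=\frac{1-\varepsilon}{4\alpha^2}\phi(O)$. While $\phi(S)<\tau$, each step therefore gains at least $\frac4p(\tau-\phi(S))$. A phase has at least $\varepsilon p/2$ steps, so there are at least $\frac p4\ln\frac1\varepsilon$ steps in all. At the end, $\tau-\phi(S)\le\varepsilon\tau$. \qed
\end{proof}

\section*{Problem 3. Lower Bounds}
We return to the cardinality constraint, with $f=0$ and $\lambda=1$. Consider a sequence of parameters with $p\to\infty$ and $n\ge3p$, and a deterministic algorithm making at most $Q$ queries, none of them repeated. The number $\alpha$ is fixed.

\begin{theorem}\label{lower}
If $Q<n/3$, the algorithm has no finite ratio. Otherwise its ratio is at least
\begin{enumerate}
\item[(a)] $2\alpha-o(1)$ if $Q=o(n^2)$;
\item[(b)] $4\alpha^2-o(1)$ if $Q=o(np)$;
\item[(c)] $2\alpha^3+3\alpha^2-o(1)$ if $Q=o(\min\{p^2,n\sqrt p\})$;
\item[(d)] $4\alpha^3+2\alpha^2-o(1)$ if $Q=o(\min\{p^2,n\log\frac np\})$.
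\end{enumerate}
\end{theorem}
\begin{proof}
An adversary answers the queries, sees the output $S$, and then fixes the unqueried distances. Being deterministic, the algorithm returns $S$ on the resulting instance. Since $\alpha\ge1$, the relaxed inequality needs to be checked only for a longest side of each triangle.

If $Q<n/3$, answer $1$ to every query. Some point outside $S$ occurs in no query. Place it at one arbitrarily large distance from all other points, and let all remaining distances be $1$. This proves the first claim, and from now on $Q\ge n/3$.

Put $K=2\alpha$ and $M=\alpha(K+1)$, so that $1<K<M<K^2$. In each case we declare some pairs \emph{bad}, including all queried pairs. We then find a set $V\subseteq U\setminus S$ of at least $p$ points containing $o(|V|^2)$ bad pairs. By averaging, some $P\subseteq V$ of size $p$ contains $o(p^2)$ bad pairs. We call the other pairs of $P$ \emph{planted}. The planted pairs will have the length claimed as the ratio. All but $o(p^2)$ pairs of $S$ will have length $1$, and all lengths will be bounded. Comparing $d(P)$ with $d(S)$ then gives the claim.

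Given a threshold $\Delta$, a point is \emph{light} until it has occurred in $\Delta$ answered queries, and \emph{heavy} afterwards. At most $2Q/\Delta$ points become heavy.

\medskip\noindent\emph{(a)} Answer $1$ always. Let the queried pairs be bad, and let $V=U\setminus S$. Give the planted pairs length $K=\alpha(1+1)$ and all other pairs length $1$.

\medskip\noindent\emph{(b)} Let $\Delta=\lceil\sqrt{Qp/n}\,\rceil$. Then $\Delta=o(p)$, and $o(n)$ points become heavy. Answer $1$ if both points are currently heavy, and $K$ otherwise. Let the queried pairs be bad, and let $V$ consist of the points outside $S$ that stay light. An unqueried pair gets length $1$ if it lies in $S$, length $K^2$ if it is planted, and length $K$ otherwise.

A longest side of length at most $K$ is always allowed. A side of length $K^2=\alpha(K+K)$ is allowed because every distance from a point of $P$ to another point is at least $K$. Charge each answer $K$ to an endpoint that was light at the time. No point is charged more than $\Delta$ times, so at most $p\Delta=o(p^2)$ pairs of $S$ have length other than $1$.

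\medskip\noindent\emph{(c)} Let $\Delta=\lceil n/\sqrt p\,\rceil$, so that $o(p)$ points become heavy. Answer $K$ if both points are currently light, and $M$ otherwise. Call a pair $uv$ bad if it was queried, or if for some $w$ both $uw$ and $vw$ were queried and at least one of the two answers was $K$. Each point occurs in at most $\Delta$ queries answered $K$. So there are at most $Q+2Q\Delta=o(n^2)$ bad pairs, and we can take $V=U\setminus S$.

Let $S'$ be the set of points of $S$ that stay light. An unqueried pair gets length
\[
\begin{cases}
1&\text{if it lies in }S',\\
\alpha(K+M)=2\alpha^3+3\alpha^2&\text{if it is planted},\\
M&\text{otherwise}.
\end{cases}
\]
As $|S\setminus S'|=o(p)$ and $Q=o(p^2)$, all but $o(p^2)$ pairs of $S$ have length $1$.

Suppose that a longest side has length $M=\alpha(K+1)$. The other two sides cannot both be $1$, for then the triangle would lie in $S'$, where all lengths are $1$ or $K$. So they sum to at least $K+1$. Suppose next that a longest side is planted. The other two sides are at least $K$, because $P\cap S=\emptyset$. They are not both $K$, because the value $K$ arises only as an answer and the pair is not bad. So they sum to at least $K+M$.

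\medskip\noindent\emph{(d)} Since $Q\ge n/3$, the hypothesis implies $n/p\to\infty$ and $n=o(p^2)$. Hence $Q=o(n\log p)=o(n\sqrt p)$. Use the answers, the bad pairs and the set $S'$ of (c). There are now $O(n^2\log p/\sqrt p)$ bad pairs.

Let $D=8Q/n$ and $\delta=(p/n)^{1/(10D)}$. As $D=o(\log(n/p))$, we have $\delta\to0$. Form $T\subseteq S$ by including each point independently with probability $\delta$. Let $V$ consist of the points outside $S$ that were never queried together with a point of $S\setminus T$.

At most $n/4$ points occur in more than $D$ queries. So at least $5n/12$ points outside $S$ each belong to $V$ with probability at least $\delta^D=(p/n)^{1/10}$. By Hoeffding's inequality, $|T|>\delta p+p^{3/4}$ has probability at most $e^{-2\sqrt p}=o(1/n)$. We can therefore fix $T$ with
\[
|T|=o(p)\qquad\text{and}\qquad|V|\ge\tfrac n3\,(p/n)^{1/10}.
\]
For large $p$ this gives $|V|\ge p$ and $|V|^2\ge n^2p^{-1/5}/9$. Thus $V$ contains $o(|V|^2)$ bad pairs, as required.

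Let $S''=S'\setminus T$. An unqueried pair gets length
\[
\begin{cases}
1&\text{if both ends are in }S'',\\
M&\text{if exactly one end is in }S'',\\
2\alpha M=4\alpha^3+2\alpha^2&\text{if it is planted},\\
K^2&\text{otherwise}.
\end{cases}
\]
Again all but $o(p^2)$ pairs of $S$ have length $1$. A longest side of length at most $M$ is handled as in (c). A side of length $K^2$ has no end in $S''$, so the other two sides are at least $K$.

Finally, let $uv$ be planted and let $w$ be a third point. We need $d(u,w)+d(v,w)\ge2M$. Both terms are at least $K$, and if neither equals $K$ then both are at least $M$. Suppose that $d(u,w)=K$. Then $uw$ was queried, so $w\notin S''$ by the definition of $V$. Also $vw$ was not queried, since $uv$ is not bad. Hence $d(v,w)\ge K^2$, and $K+K^2=2M$. \qed
\end{proof}

It remains to assemble Theorem~\ref{main}.
\begin{proof}
For the upper bound in the first line, query all pairs and search exhaustively. For the second, use the greedy algorithm \cite[Theorem 1]{zadeh}. For the third and fourth, use the cheaper of Theorem~\ref{thm3}, applied to the uniform matroid, and Theorem~\ref{thm1} or Theorem~\ref{thm2} respectively.

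If one of the lower bounds failed, there would be a sequence with $p\to\infty$ along which $Q_\rho$ is of smaller order than the stated expression. We always have $Q_\rho\ge n/3$, so in the last two lines $Q_\rho$ would be of smaller order than the minimum alone. This contradicts the corresponding part of Theorem~\ref{lower}. \qed
\end{proof}

Uniform matroids are a special case of Problem 2. So the constant $4\alpha^2$ in Theorem~\ref{thm3} cannot be improved with $o(np)$ queries, and for rank $p\le n^{2/3}$ the third line of Theorem~\ref{main} is also the worst-case query complexity over all matroids.

\section*{Conclusion}
We have determined, up to constant factors, how many distances a deterministic algorithm needs for every ratio below $4\alpha^3+2\alpha^2$, apart from the two boundary values $4\alpha^2$ and $2\alpha^3+3\alpha^2$. A ratio linear in $\alpha$ needs about $np$ distances, a quadratic one needs about $n+\min\{p^2,n\sqrt p\}$, and a cubic one needs only a nearly linear number. Two questions remain for $p\gg\sqrt n$. What is the best ratio with $O(n)$ queries? And do Theorems~\ref{thm1} and~\ref{thm2} extend to arbitrary matroids?

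\end{document}
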